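# Exploring the Pareto Front of Many Convex Objectives in Few Variables with Random Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ agents can explore its Pareto front by minimizing prioritized sums of its objectives, with one choice of priorities per run. A grid of priorities requires a number of runs that is exponential in $n$. We show that polynomially many runs suffice when the objectives are convex, the number $m$ of decision variables is fixed, and each run returns the exact minimizer of least norm. No smoothness or gradient bound is needed. Say that a decision *serves* a priority vector if it is exactly optimal after each priority is changed by a factor of at most $e^{\delta}$. Consider priorities that are at least $\eta$, and let $R=\ln(1/\eta)$. We give a sampling law, independent of the objectives, under which one run serves any given vector with probability $\Omega_m(\delta^m/(n^{2m}R^{2m-1}))$. With an extra factor of order $n\ln\lceil 2R/\delta\rceil$ in the number of runs, all vectors are served at once. For $n\ge2m$, $\delta\le1/(1000m)$ and $\eta\le(10n)^{-15m}$, this probability is optimal up to a factor depending only on $m$, and some instances need $\Omega_m((nR)^{2m-1}\delta^{-m})$ decisions however they are computed. Randomness is essential: for $m\ge2$, a fixed list of priorities that works for all convex objectives needs more than $(\ln(1/(n\eta))/(5\delta))^{n-1}$ entries.

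## I. INTRODUCTION

Distributed optimization usually minimizes the plain sum of the agents' objectives [3]. Blondin and Hale [1], [2] observed that this selects only one point of the Pareto front. Their algorithm lets the agents assign priorities to each other's objectives, and they trace the front of a two-agent problem by repeating it with different priorities. For a large team, this raises the question of how many runs are needed to explore the whole front.

The known guarantees are exponential in the number $n$ of objectives. This is the case for approximate Pareto sets [4], for their convex and weighted-sum versions [5], [6], and for adaptive outer approximation [7]. Such bounds suit problems with a few criteria. In a multi-agent problem, however, every agent brings an objective. The shared decision, such as a meeting point or a few controller gains, may have far fewer variables than there are agents. One could grid the decision space instead, but the mesh would depend on the conditioning of the objectives, and grid points need not be Pareto optimal.

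In this paper, we show that for convex objectives the exponent is governed by the number $m$ of decision variables. We measure accuracy in the priorities themselves. A decision serves a priority vector if it is exactly optimal for priorities that agree with it to a given relative accuracy, for every agent. Agents with very small priorities are therefore protected as well as the others. There are three results.

*i)* For fixed $m$, about $n^{2m+1}\delta^{-m}$ exact runs with random priorities serve all priority vectors with entries at least $\eta$ to relative accuracy $\delta$, up to logarithmic factors (Theorem 1). The bound $\eta$ enters only through its logarithm. No constant of the objectives enters at all.

*ii)* For $m\ge2$, a fixed list of priorities that does this for all convex objectives must be essentially a full grid (Theorem 2).

*iii)* For $n\ge2m$ and small $\delta$ and $\eta$, the success probability of each run is optimal among methods that choose priorities independently of the objectives. Even with full knowledge of the objectives, the number of decisions needed can be of order $n^{2m-1}$ (Theorem 3). The exponent is thus about twice the dimension of the decision space.

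Helly-type theorems show that weak Pareto optimality can be decided on subfamilies of $m+1$ convex objectives [8], but they do not say how to choose finitely many priorities. Random scalarizations are used in Bayesian optimization, with guarantees on an average regret [9]. We know of no earlier polynomial bound for the problem studied here. Our proofs borrow three ideas. Computing the density of a randomly perturbed minimizer by a change of variables is familiar from objective perturbation [10]. The main counting step rests on an inequality of Dyer, Frieze and McDiarmid [11]. Theorem 2 encodes the weights in one coordinate of the minimizer, in the spirit of the counterexamples for sampled subdifferentials in [12], [13].

Section II describes a run, and Section III states the problem and the sampling law. Section IV studies the distribution of the result of a run. Section V derives the performance bound, Section VI proves the lower bounds, and Section VII concludes.

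## II. PRIORITIES AND MULTI-AGENT INTERACTIONS

The agents $[n]=\{1,\dots,n\}$ communicate over a connected undirected graph. Agent $i$ holds an objective $f_i$ of a common decision $x\in\mathbb R^m$, and $n>m\ge1$ throughout. For $v\in(0,\infty)^n$ we write

$$F_v=\sum_{i=1}^n v_if_i .$$

Every minimizer of $F_v$ is Pareto optimal, and scaling $v$ does not change the minimizers. A *priority vector* is a positive vector whose entries sum to one.

A *run* with priority vector $u$ returns $x^*(u)$, the minimizer of $F_u$ of least Euclidean norm. If the minimizer is unique and the hypotheses of [2, Theorem 4.2] hold, it is the limit of the algorithm of [2] when all agents start from the priorities $u$. We count runs, so our results do not depend on the graph or on the solver.

The all-ones vector is $\mathbf 1$, and $e_l$ is the $l$-th unit vector. The symbols $c_m$ and $C_m$ denote positive constants that depend only on $m$.

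## III. MULTI-AGENT EXPLORATION MODEL

### A. Problem Formulation

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is closed and convex. For every $v\in(0,\infty)^n$, the minimum of $F_v$ is finite and attained. △

Infinite values allow both common and private constraints. Fix $0<\eta\le1/n$ and $0<\delta\le1$, and define

$$R=\ln\frac1\eta,\qquad \mathcal W_\eta=\Big\{w:\ \sum_i w_i=1,\ w_i\ge\eta\ \text{for all } i\Big\},\qquad B_\delta(w)=\prod_{i=1}^n[e^{-\delta}w_i,\ e^{\delta}w_i].$$

A decision $x$ *$\delta$-serves* $w$ if $x$ minimizes $F_v$ for some $v\in B_\delta(w)$. The set of such $x$ is closed, because $B_\delta(w)$ is compact and the $f_i$ are lower semicontinuous.

**Problem 1.** Under Assumption 1, use as few runs as possible to obtain decisions such that every $w\in\mathcal W_\eta$ is $\delta$-served by one of them. ◇

### B. Proposed Sampling Law

Let $\Lambda=14R$. The priorities of each run are drawn as follows.

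*i)* Choose two subsets $I,J\subset[n]$ of size $m$, independently and uniformly. They may overlap.

*ii)* Draw $s_i$ for $i\in I$ and $t_j$ for $j\in J$, independently, each distributed as $e^U-1$ with $U$ uniform on $[0,\Lambda]$. Extend $s$ and $t$ by zeros and set $z=s+t$.

*iii)* Use the priority vector

$$u=\frac{Tz}{\|z\|_1},\qquad T=\Big(1-\frac{n\eta}2\Big)\mathrm{Id}+\frac\eta2\,\mathbf 1\mathbf 1^{\top}. \tag{1}$$

Each run therefore favors at most $2m$ agents and gives all others the priority $\eta/2$. Given $I$ and $J$, both $s$ and $t$ have the density

$$\psi(t)=\prod_j\frac1{\Lambda(1+t_j)}\quad\text{on }[0,\eta^{-14}-1]^m, \tag{2}$$

and $\psi=0$ elsewhere.

The vector $u$ is usually far from the vectors $w$ that it ends up serving. This is possible because one decision is optimal for many different priorities. In the analysis, the agents in $I$ supply curvature, and those in $J$ balance the gradients.

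## IV. DISTRIBUTION OF THE RESULT OF A RUN

This section compares the result of a run with the minimizer for random weights near a target. We consider convex functions $h_1,\dots,h_n$. For nonzero $z\ge0$, we let $X(z)$ be the least-norm minimizer of $\sum_i z_ih_i$.

When the $h_i$ are smooth, $g(x)$ is the $m\times n$ matrix with columns $\nabla h_i(x)$. For $|J|=m$, its submatrix with columns in $J$ is $g_J(x)$, and

$$\Delta_J(x)=|\det g_J(x)|,\qquad H_z(x)=\sum_i z_i\nabla^2h_i(x).$$

The family is *regular* if the $h_i$ are real analytic and strongly convex, and $g(X(z))$ has rank $m$ for almost every $z>0$. Regularity is removed in Subsection D.

### A. Density of the minimizer

**Lemma 1.** Let the family be regular. Fix $J$ and a nonzero $s\in[0,\infty)^n$, and let $t\in[0,\infty)^J$ be random with density $\phi$. On $\{\Delta_J>0\}$, the law of $X(s+t)$ has the density

$$\phi\big(t(x)\big)\,\frac{\det H_{s+t(x)}(x)}{\Delta_J(x)},\qquad t(x)=-g_J(x)^{-1}g(x)s,$$

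where $\phi=0$ outside $[0,\infty)^J$.

*Proof.* Let $\Delta_J(x)>0$ and $t\ge0$. Then $X(s+t)=x$ holds exactly when $g(x)(s+t)=0$, that is, when $t=t(x)$. In particular, $x\mapsto t(x)$ is injective on the set where $t(x)\ge0$. Differentiating $g(x)(s+t(x))=0$ gives $Dt=-g_J^{-1}H_{s+t}$. The claim is now the change of variables formula. ∎

### B. Lower bound on the sparse representations

By Carathéodory's theorem, a positive combination of $n$ gradients can be rewritten using $m$ of them. The new coefficients may be large, and large coefficients are unlikely under (2). The next lemma shows that the number of representations compensates for this.

We use the following case of the inequality in [11]. *Consider $\min\{c^\top y:\ Ay=b,\ y\ge0\}$ with $m$ fixed equality constraints and independent exponentially distributed costs $c_j$. For every fixed feasible $\hat y$, the expected optimal value is at most $\max_{|S|=m}\sum_{j\in S}\hat y_j\,\mathbb E c_j$.*

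**Lemma 2.** Let $g\in\mathbb R^{m\times n}$ have rank $m$, and let $r\in(0,\infty)^n$. When $g_J$ is invertible, put $t^J=g_J^{-1}gr$, and call $J$ *good* if $0\le t^J_j\le8n^2r_j$ for all $j\in J$. Then

$$\sum_{J\text{ good}}\ \prod_{j\in J}\frac1{1+t^J_j/r_j}\ \ge\ \frac{e^{-2m}}4 .$$

*Proof.* Let $E_1,\dots,E_n$ be independent exponential variables of mean one. Minimize $\sum_jE_jy_j/r_j$ subject to $gy=gr$ and $y\ge0$. Since $r$ is feasible, the expected optimal value is at most $m$. The value is therefore at most $2m$ with probability at least $1/2$. Also, $\min_jE_j\ge1/(4n)$ with probability at least $3/4$.

When both events occur, an optimal basic solution $t^J$ satisfies $t^J_j/r_j\le8mn$, so $J$ is good. By the union bound and Markov's inequality,

$$\frac14\le\sum_{J\text{ good}}\Pr\Big(\sum_{j\in J}E_jt^J_j/r_j\le2m\Big)\le e^{2m}\sum_{J\text{ good}}\mathbb E\exp\Big(-\sum_{j\in J}E_jt^J_j/r_j\Big).$$

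The last expectation is the product in the statement. ∎

### C. Comparison for regular objectives

Define

$$M=10^{6m}\binom nm^{2}R^{2m-1}\delta^{-m}. \tag{3}$$

The numerical constant has not been optimized.

**Lemma 3.** Let the family be regular and let $w\in[\eta/2,1]^n$. Let $V$ be uniform on $B_\delta(w)$, and draw $z$ by steps *i)* and *ii)*. For every Borel set $E\subset\mathbb R^m$,

$$\Pr\big(X(V)\in E\big)\le M\,\Pr\big(X(z)\in E\big). \tag{4}$$

*Proof.* Let $\mathcal G$ be the set of points of $X(B_\delta(w))$ at which $g$ has rank $m$. By regularity, $X(V)\in\mathcal G$ almost surely. For $x\in\mathcal G$ and $v>0$, put

$$D_v(x)=\max_{|J|=m}\Delta_J(x)\prod_{j\in J}v_j,\qquad \Phi_v(x)=\frac{\det H_v(x)}{D_v(x)} .$$

The quantity $\Phi_v$ does not change when $v$ is scaled.

*Upper bound for $X(V)$.* The density of $V_j$ is at most $1/(2\delta w_j)$, and $H_V\preceq eH_w$. Condition on the coordinates of $V$ outside $J$, and apply Lemma 1 on the part of $\mathcal G$ where $J$ attains $D_w$. It follows that $X(V)$ has a density

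$$p(x)\le\Big(\frac e{2\delta}\Big)^m\Phi_w(x),\qquad x\in\mathcal G. \tag{5}$$

*Lower bound for $X(z)$.* Apply Lemma 1 given $(I,J,s)$, and use $H_{s+t}\succeq H_s$. The law of $X(z)$ dominates the measure with density

$$q(x)=\binom nm^{-2}\sum_I\int\psi(s)\det H_s(x)\sum_{J:\ \Delta_J(x)>0}\frac{\psi\big(-g_J(x)^{-1}g(x)s\big)}{\Delta_J(x)}\,ds. \tag{6}$$

Fix $x\in\mathcal G$ and $v^0\in B_\delta(w)$ with $g(x)v^0=0$. Consider the vectors

$$v=\frac{24}\eta\,2^kv^0,\qquad k=0,1,\dots,\lfloor\log_2(1/\eta)\rfloor .$$

There are at least $R$ of them, and their entries lie in $[4,66\eta^{-2}]$. For each of them, we bound the contribution to (6) of the boxes $s\in\prod_{i\in I}[v_i/4,v_i/2)$. For a given $I$, these boxes are disjoint for different $k$.

Take $s$ in such a box and put $r=v-s$. Then $1\le r_j\le v_j$ and $-g(x)s=g(x)r$. The argument of $\psi$ in the inner sum of (6) is therefore the vector $t^J$ of Lemma 2. Since $n\le1/\eta$ and $\eta\le1/2$, a good $J$ satisfies

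$$t^J_j\le528\,\eta^{-4}\le\eta^{-14}-1 .$$

Moreover, $1+t^J_j\le v_j(1+t^J_j/r_j)$. By (2) and Lemma 2, the inner sum of (6) is at least

$$\frac{e^{-2m}}{4\Lambda^mD_v(x)} .$$

Because $v_i\ge4$, the integral of $\psi$ over the box is at least $(\ln1.5/\Lambda)^m\ge(0.4/\Lambda)^m$. On the box, $\det H_s\ge4^{-m}\det\sum_{i\in I}v_i\nabla^2h_i$.

Next, write each Hessian as a sum of positive semidefinite matrices of rank one. The Cauchy–Binet formula shows that $\det H_v$ is a polynomial of degree $m$ in $v$ with nonnegative coefficients. Each monomial involves at most $m$ agents, so

$$\sum_{|I|=m}\det\sum_{i\in I}v_i\nabla^2h_i(x)\ \ge\ \det H_v(x).$$

Finally, $\Phi_v=\Phi_{v^0}\ge e^{-2m}\Phi_w$. Summing over $I$ and $k$ gives

$$q(x)\ \ge\ \binom nm^{-2}\frac{R\,e^{-4m}}{4\,(10\Lambda^2)^m}\,\Phi_w(x). \tag{7}$$

By (5) and (7), on $\mathcal G$ we have

$$\frac pq\le4\,(980e^5)^m\binom nm^2R^{2m-1}\delta^{-m}\le M.\qquad∎$$

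### D. Comparison for general objectives

**Lemma 4.** Let the $h_i$ be closed convex functions with a common domain. Suppose that every nonzero nonnegative combination of them attains a finite minimum. Then (4) holds.

*Proof.* Inequality (4) is equivalent to $\mathbb E\chi(X(V))\le M\,\mathbb E\chi(X(z))$ for all bounded continuous $\chi\ge0$. By dominated convergence, it is preserved when the maps $X$ converge pointwise. We take three successive limits.

*a) Analytic, strongly convex functions.* Add $\tau x_j$ to $h_j$ for $j\le m$, and add $-\tau\sum_jx_j$ to $h_{m+1}$. This leaves $X(\mathbf 1)$ unchanged and adds $\tau\,\mathrm{Id}$ to $g_{[m]}$. For small $\tau\ne0$, the analytic function $z\mapsto\det g_{[m]}(X(z))$ is nonzero at $\mathbf 1$, and hence almost everywhere on $(0,\infty)^n$. The perturbed family is thus regular. Its minimizers converge as $\tau\to0$ by strong convexity.

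*b) The functions $h_i+\epsilon\|x\|^2$.* Write $h_i=\sup_{l\ge1}a_{il}$ with $a_{il}$ affine, and set $h_i^\nu=\nu^{-1}\ln\sum_{l\le\nu}e^{\nu a_{il}}$. Then

$$\max_{l\le\nu}a_{il}\le h_i^\nu\le h_i+\frac{\ln\nu}\nu ,$$

and case *a)* applies to the functions $h_i^\nu+\epsilon\|x\|^2$.

Fix $z$, and let $\mu$ be the minimum of $\sum_iz_i(h_i+\epsilon\|x\|^2)$. The approximating sums lie above a fixed coercive quadratic, and their minima are at most $\mu+o(1)$. Their minimizers are therefore bounded. Every limit point $y$ satisfies

$$\sum_iz_i\Big(\max_{l\le L}a_{il}(y)+\epsilon\|y\|^2\Big)\le\mu\qquad\text{for all }L.$$

So $y$ is the unique minimizer, and the approximate minimizers converge to it.

*c) The functions $h_i$.* The minimizer in *b)* has norm at most $\|X(z)\|$. Its value in $\sum_iz_ih_i$ exceeds the minimum by at most $\epsilon\|z\|_1\|X(z)\|^2$. As $\epsilon\to0$, each limit point is therefore a minimizer of norm at most $\|X(z)\|$, and so equals $X(z)$. ∎

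## V. PERFORMANCE BOUND

**Theorem 1.** Let Assumption 1 hold, let $n>m$, $0<\eta\le1/n$ and $0<\delta\le1$, and let $M$ be given by (3). Draw the priorities of the runs independently according to (1).

*a)* For each $w\in\mathcal W_\eta$, the result of one run $\delta$-serves $w$ with probability at least $1/M$.

*b)* Let $0<\beta<1$. With probability at least $1-\beta$, the results of

$$N\ \ge\ 2^mM\Big(n\ln\Big\lceil\frac{2R}\delta\Big\rceil+\ln\frac1\beta\Big)$$

runs together $\delta$-serve every $w\in\mathcal W_\eta$.

*Proof.* *a)* Put $h_i=\sum_jT_{ij}f_j$. The matrix $T$ is symmetric with positive entries. Hence $\sum_iz_ih_i=F_{Tz}$, Lemma 4 applies, and $x^*(u)=X(z)$.

The vector $\tilde w=T^{-1}w$ has entries

$$\tilde w_i=\frac{w_i-\eta/2}{1-n\eta/2}\in[\eta/2,1].$$

Positivity of $T$ gives $TB_\delta(\tilde w)\subset B_\delta(w)$. So $X(V)$ always $\delta$-serves $w$ when $V\in B_\delta(\tilde w)$. Apply (4) with $\tilde w$ as the target and with $E$ the set of decisions that $\delta$-serve $w$.

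*b)* In logarithmic coordinates, divide $[\eta,1]^n$ into $\lceil2R/\delta\rceil^n$ cubes of side at most $\delta/2$. Choose one point of $\mathcal W_\eta$ in each cube that meets $\mathcal W_\eta$. A decision that $(\delta/2)$-serves this point $\delta$-serves the whole cube. By *a)*, all runs miss a given point with probability at most $\exp(-N/(2^mM))$. A union bound finishes the proof. ∎

The sampling law does not depend on $\delta$, so further runs improve the accuracy without a restart.

The theorem also bears on real-time changes of priorities, which [1] lists as future work. Suppose that the objectives are differentiable on $\mathbb R^m$ and that each agent stores its gradient at the $N$ results. A stored decision $x$ serves a new vector $w$ exactly when the linear system

$$\sum_iv_i\nabla f_i(x)=0,\qquad v\in B_\delta(w),$$

is feasible. On the event of part *b)*, every later choice of priorities in $\mathcal W_\eta$, even an adversarial one, can be answered without evaluating an objective again.

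The next statement translates the result to the criterion used in [5].

**Corollary 1.** Let Assumption 1 hold. Suppose that the $f_i$ have a common domain on which $1\le f_i\le U$, and let $0<\epsilon\le1$. Then

$$O_m\big(n^{2m+1}\epsilon^{-m}\ln^{2m}(8nU/\epsilon)\big)$$

runs suffice for the following to hold with probability at least $0.99$. For every nonnegative $w$ summing to one, some result $x$ satisfies $F_w(x)\le(1+\epsilon)\min F_w$, where the minimum is over the common domain.

*Proof.* Use Theorem 1 with $\delta=\epsilon/8$ and $\eta=\epsilon/(8nU)$. The vector $w'=(1-n\eta)w+\eta\mathbf 1$ lies in $\mathcal W_\eta$, and $|F_{w'}-F_w|\le(\epsilon/8)F_w$ on the domain. A decision that $\delta$-serves $w'$ is therefore optimal for $F_w$ within the factor

$$e^{\epsilon/4}\,\frac{1+\epsilon/8}{1-\epsilon/8}\le1+\epsilon.\qquad∎$$

## VI. LOWER BOUNDS

### A. Fixed lists of priorities

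The first bound shows that the sampling law cannot be replaced by a short deterministic design.

**Theorem 2.** Let $m\ge2$ and $\eta<1/n$. Let $u^1,\dots,u^N$ be priority vectors, with

$$N\le\Big(\frac{\ln(1/(n\eta))}{5\delta}\Big)^{n-1}.$$

Then there are smooth objectives with $\frac12\mathrm{Id}\preceq\nabla^2f_i\preceq2\,\mathrm{Id}$ and a vector $w\in\mathcal W_\eta$ that no $x^*(u^k)$ $\delta$-serves.

*Proof.* We may assume that the $u^k$ are distinct. Consider the vectors with $w_n=1$ and

$$w_i\in\{1,e^{-5\delta},e^{-10\delta},\dots\}\cap[n\eta,1]\qquad(i<n).$$

There are more than $N$ of them, and after normalization they lie in $\mathcal W_\eta$. The cones generated by their boxes $B_\delta(w)$ meet only at the origin. So for one of these vectors $w$, no line $\mathbb Ru^k$ meets $B_\delta(w)$. By strict separation, there are vectors $\zeta^k$ with $\langle\zeta^k,u^k\rangle=0$ and $\langle\zeta^k,v\rangle>0$ for all $v\in B_\delta(w)$.

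Choose $a\in\mathbb R^n$ so that the numbers $y_k=\langle a,u^k\rangle$ are distinct. Choose smooth, compactly supported functions $\zeta_i$ with $\zeta_i(y_k)=\zeta^k_i$, and set

$$f_i(x)=\tfrac12(x_1-a_i)^2+\tfrac12\sum_{l\ge2}x_l^2+\epsilon\,\zeta_i(x_1)\sin x_2 .$$

The Hessian bounds hold for small $\epsilon>0$. At $y_ke_1$ the gradient of $F_{u^k}$ vanishes, so $x^*(u^k)=y_ke_1$. At the same point, $\partial F_v/\partial x_2=\epsilon\langle\zeta^k,v\rangle>0$ for every $v\in B_\delta(w)$. ∎

### B. A family of hard objectives

For the rest of this section, assume

$$n\ge2m,\qquad \delta\le\frac1{1000m},\qquad \eta\le(10n)^{-15m}. \tag{8}$$

Set

$$Z=\eta^{-1/(5m)}\ge(10n)^3,\qquad \Gamma=Z^{3m},\qquad \omega=100m\delta\le0.1,$$

and fix an integer $b\ge1$ with $2mb\le n$. There are three kinds of agents.

- *Selectors* $(l,j)$, for $1\le l<m$ and $0\le j<b$, have the vectors $a=e_l+je_m$. One more selector, $(m,0)$, has $a=e_m$.
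- *Dials* are indexed by $(c,i)$, for $1\le c\le m$ and $0\le i<b$.
- All remaining agents are *spoilers* and have $a=-\mathbf 1$.

Selectors and spoilers have the linear objective $-\langle a,x\rangle$. We write $\theta(v)\in\mathbb R^m$ for the sum of their vectors, weighted by $v$. The selectors will choose a small region of the decision space, using $m-1$ degrees of freedom. The dials will then choose a point inside it, using $m$ more.

A *cell* is a pair $k=(j,\pi)$. Here $j\in\{0,\dots,b-1\}^{m-1}$, and we put $j_m=0$. The vector $\pi\in\mathbb R^m$ satisfies

$$\pi_m=Z,\qquad \frac{\pi_l}{\pi_{l+1}}\in\{Z,\ Ze^{10\omega},\ Ze^{20\omega},\dots\}\cap[Z,Z^2]\quad(l<m).$$

Let $A_j$ be the matrix whose $l$-th column is the vector of selector $(l,j_l)$. Then

$$A_j^{-1}\theta=\Big(\theta_1,\dots,\theta_{m-1},\ \theta_m-\sum_{l<m}j_l\theta_l\Big),$$

and $\|A_j^{-1}a\|_\infty\le n$ for every selector or spoiler. The *generators* of the cell are

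$$p_{k,c}=\frac1{m\Gamma}\,A_j\,\mathrm{diag}(\pi)\Big(\mathbf 1+\omega\big(e_c-\tfrac1m\mathbf 1\big)\Big),\qquad c=1,\dots,m .$$

They form a basis of $\mathbb R^m$. Indeed, let $y=\mathrm{diag}(\pi)^{-1}A_j^{-1}\theta$, and let $\bar y$ be the mean of its entries. Substitution shows that $\theta=\sum_c\lambda_cp_{k,c}$, with

$$\lambda_c=\Gamma\Big(\bar y+\frac m\omega(y_c-\bar y)\Big). \tag{9}$$

**Lemma 5.** There are points $x^k\in\mathbb R^m$, one for each cell, such that $\langle p_{k,c},x^k-x^{k'}\rangle>0$ for all $c$ and all $k'\ne k$.

*Proof.* The cell can be read from any of its generators $p$ in the following order.

1. For $l\le m-2$, the ratio $p_l/p_{l+1}$ is within a factor $e^{3\omega}$ of $\pi_l/\pi_{l+1}$.
2. For $l=1,\dots,m-1$, the ratio $(p_m-\sum_{r<l}j_rp_r)/p_l$ lies in $(j_l,j_l+\frac12)$.
3. If $m\ge2$, the ratio $p_{m-1}/(p_m-\sum_{r<m}j_rp_r)$ is within a factor $e^{3\omega}$ of $\pi_{m-1}/\pi_m$.

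Each is a ratio of linear forms with positive denominator, and its coefficients depend only on data read earlier. Different values of the datum being read give disjoint ranges.

Given two or more cells, take the first step at which they do not all agree. A threshold on that ratio splits them into two nonempty families. It gives a vector $\nu$ with $\langle p,\nu\rangle>0$ for all generators of the first family and $\langle p,\nu\rangle<0$ for all generators of the second. By induction on the number of cells, each family has suitable points $\hat x^k$. For small $\epsilon>0$, take $x^k=\nu+\epsilon\hat x^k$ in the first family and $x^k=-\nu+\epsilon\hat x^k$ in the second. ∎

By Lemma 5, the convex function $\max_k\langle p_{k,c},x-x^k\rangle$ equals its $k$-th term near $x^k$. Convolve it with a smooth, even probability density of sufficiently small support. This gives a smooth convex function $\ell_c$ with the same property.

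Let $\varphi(0)=0$ and $\varphi'(r)=\min\{\max\{r,0\},1\}$. Dial $(c,i)$ receives the convex objective $\rho\,\varphi(\ell_c(x)/\rho-i)$. We take $\rho>0$ so small that the sets

$$\Pi_k=\big\{x:\ \xi_c:=\langle p_{k,c},x-x^k\rangle/\rho\in[0,b]\ \text{ for all }c\big\}$$

are disjoint and each $\ell_c$ equals its $k$-th term near $\Pi_k$. Finally, add to every objective the squared distance to a ball that contains all the $\Pi_k$. The objectives are then continuously differentiable and satisfy Assumption 1.

A point of $\Pi_k$ minimizes $F_v$ exactly when

$$\sum_{i=0}^{b-1}v_{c,i}\,\varphi'(\xi_c-i)=\lambda_c\qquad(c=1,\dots,m), \tag{10}$$

where $\lambda$ is given by (9) with $\theta=\theta(v)$.

**Lemma 6.** For these objectives there are $K\ge c_m(bR)^{2m-1}\delta^{-m}$ vectors $w$, called *targets*, such that no decision $\delta$-serves two of them. Each target has entries at least $1$ and sum at most $1/(2\eta)$. Every decision that $\delta$-serves a target lies in the interior of some $\Pi_k$.

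*Proof.* A target is specified by

- a cell $k=(j,\pi)$;
- indices $i_c\in\{0,\dots,b-1\}$ and integers $1\le\kappa_c\le\log_{10}(Z/2)$, for $c=1,\dots,m$;
- a number $\gamma\in\{1,e^{20\delta},e^{40\delta},\dots\}\cap[1,2]$.

Since $\ln Z=R/(5m)$, the number of choices is at least

$$\Big(\frac{b\ln Z}{10\omega}\Big)^{m-1}\big(b\lfloor\log_{10}(Z/2)\rfloor\big)^m\,\frac{\ln2}{20\delta}\ \ge\ c_m(bR)^{2m-1}\delta^{-m}.$$

To define $w$, start with weight $1$ for every agent. Add $d_c=\gamma\,10^{\kappa_c}\Gamma$ to dial $(c,i_c)$. Add $\pi_l-(A_j^{-1}\theta(\mathbf 1))_l$ to selector $(l,j_l)$. This last amount is within $n^2$ of $\pi_l$, and so is positive. The total weight is at most

$$3mZ^{3m+1}\le Z^{5m}/2=1/(2\eta).$$

By construction, $\theta(w)=A_j\pi$.

Let $v\in B_\delta(w)$. The vector $y$ associated with $\theta(v)$ satisfies

$$|y_l-1|\le(e^\delta-1)\,\frac{\pi_l+2n^2}{\pi_l}\le2\delta .$$

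Hence (9) gives

$$|\lambda_c-\Gamma|\le0.05\,\Gamma,\qquad\Big|\sum_c\lambda_c-m\Gamma\Big|\le2\delta m\Gamma. \tag{11}$$

The left side of (10) is at most $n$ at $\xi_c=i_c$, and at least $9\Gamma$ at $\xi_c=i_c+1$. So (10) has a solution $\xi_c=i_c+\tau_c$ with $0<\tau_c<1$. The Hessian of $F_v$ is positive definite at this point, which is therefore the only minimizer of $F_v$.

At this point, the left side of (10) is within a factor $e^\delta$ of $\xi_c+d_c\tau_c$. Since $\xi_c\le b\le\Gamma/1000$, (11) yields

$$0.9\,\Gamma\le d_c\tau_c\le1.1\,\Gamma,\qquad\Big|\sum_c(\xi_c+d_c\tau_c)-m\Gamma\Big|\le4\delta m\Gamma. \tag{12}$$

A decision that serves a target thus determines $k$, the $i_c$ and the $\tau_c$. It also determines the $\kappa_c$, because $10^{\kappa_c}\tau_c\in[0.45,1.1]$. If it served two values of $\gamma$, the corresponding sums in (12) would differ by at least $20\delta\cdot0.9\,m\Gamma$. This exceeds the allowed difference $8\delta m\Gamma$. ∎

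### C. Optimality of the sampling law

**Theorem 3.** Assume (8). Both statements below hold with continuously differentiable objectives that satisfy Assumption 1.

*a)* There are objectives for which every set of decisions that $\delta$-serves all of $\mathcal W_\eta$ has at least $c_m(nR)^{2m-1}\delta^{-m}$ elements.

*b)* Consider any random list of $N$ priority vectors whose joint law does not depend on the objectives. There are objectives and a vector $w\in\mathcal W_\eta$ such that the probability that some run $\delta$-serves $w$ is at most

$$\frac{C_m\,N\,\delta^m}{n^{2m}R^{2m-1}} .$$

In particular, under (8), the probability in Theorem 1a) is optimal up to a factor depending only on $m$.

*Proof.* *a)* Apply Lemma 6 with $b=\lfloor n/(2m)\rfloor$, and normalize the targets.

*b)* Take $b=1$. There are now $m$ selectors, with vectors $e_1,\dots,e_m$, as well as $m$ dials and $n-2m$ spoilers. Assign these roles to the agents uniformly at random. Independently, multiply the objective of the first selector by a number $r$ that is uniform on $[1,2]$.

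Divide that selector's weight in each target by $r$. The set of decisions serving each target is then unchanged, and the normalized targets still lie in $\mathcal W_\eta$. We claim that, for every fixed priority vector $u$,

$$\Pr\big(x^*(u)\ \delta\text{-serves some target}\big)\le C_mn^{-2m}. \tag{13}$$

Write $u_1,\dots,u_m$ for the priorities of the selectors, $u'_1,\dots,u'_m$ for those of the dials, and $\sigma$ for the total priority of the spoilers. Then $\theta_1=ru_1-\sigma$, and $\theta_l=u_l-\sigma$ for $l\ge2$.

On the event in (13), equation (10) holds in some cell, so $0<\lambda_c\le u'_c$ for all $c$. The generators have positive entries, and hence $\theta>0$. Thus $u_l>\sigma/2$ for every selector. Two cases remain.

*Case 1: every dial also has $u'_c>\sigma/2$.* At most one spoiler has priority above $\sigma/2$. The selectors and dials therefore lie among the $2m+1$ largest entries of $u$, with ties broken in a fixed order. This has probability at most $(2m+1)/\binom n{2m}$.

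*Case 2: some dial has $u'_c\le\sigma/2$.* Then $0<\lambda_c\le u_1$. Condition on the roles, and fix the cell and $c$. By (9), $\lambda_c$ is an affine function of $r$ with slope

$$\frac{\Gamma u_1}{\pi_1}\Big(\frac1m+\frac{m\,\mathbb 1\{c=1\}-1}\omega\Big).$$

Suppose that $m\ge2$. The slope has magnitude at least $\Gamma u_1/(2\omega\pi_1)$, and $\pi_1\le Z^{2m-1}$. So $0<\lambda_c\le u_1$ has probability at most $2\omega Z^{-m-1}$.

The entries $\theta_2,\dots,\theta_m$ do not depend on $r$. Since $\theta$ must be a positive combination of the generators of the cell, these entries determine every ratio $\pi_l/\pi_{l+1}$ with $l\ge2$. Hence at most $1+\ln Z/(10\omega)$ cells can occur. Summing over these cells and over $c$ bounds the probability of Case 2 by $mZ^{-m}\le mn^{-2m}$.

If $m=1$, there is a single cell, and the probability is at most $\pi_1/\Gamma=Z^{-2}\le n^{-2}$. This proves (13).

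Now choose one of the $K$ targets uniformly. Each run serves at most one target. By (13), the chosen target is served by one of the $N$ runs with probability at most $C_mNn^{-2m}/K$. This is an average over instances and targets, so the bound holds for at least one instance and one target. The estimate for $K$ in Lemma 6 completes the proof. ∎

## VII. CONCLUSIONS

For convex objectives in a fixed number $m$ of variables, polynomially many exact runs with random priorities explore the Pareto front. With high probability, every vector in $\mathcal W_\eta$ receives a decision that is exactly optimal after a small relative change in each priority. Under (8), the best success probability per run, for priorities chosen independently of the objectives, has order $\delta^m/(n^{2m}R^{2m-1})$. For $m\ge2$, fixed lists of priorities remain subject to the exponential bound of Theorem 2.

Several questions remain open. Under (8), the upper and lower bounds on the smallest set of decisions that serves all priorities differ by a factor of order $n^2\ln(R/\delta)$. We have no matching lower bound when $\eta$ is comparable to $1/n$. Finally, our results use real-valued random priorities and exact minimizers, and the constants are large. A practical method would need sharper constants and an analysis of finite precision.

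## REFERENCES

[1] M. J. Blondin and M. Hale, "An algorithm for multi-objective multi-agent optimization," arXiv:2003.01745, 2020.

[2] M. J. Blondin and M. Hale, "A decentralized multi-objective optimization algorithm," arXiv:2010.04781, 2020.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Transactions on Automatic Control*, vol. 54, 2009.

[4] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

[5] I. Diakonikolas and M. Yannakakis, "Succinct approximate convex Pareto curves," in *Proc. SODA*, 2008.

[6] C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten, "The power of the weighted sum scalarization for approximating multiobjective optimization problems," *Theory of Computing Systems*, vol. 66, 2022.

[7] Ç. Ararat, F. Ulus, and M. Umer, "Convergence analysis of a norm minimization-based convex vector optimization algorithm," *SIAM Journal on Optimization*, vol. 34, 2024.

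[8] J. Ward, "Structure of efficient sets for convex objectives," *Mathematics of Operations Research*, vol. 14, 1989.

[9] B. Paria, K. Kandasamy, and B. Póczos, "A flexible framework for multi-objective Bayesian optimization using random scalarizations," in *Proc. UAI*, 2019.

[10] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *Journal of Machine Learning Research*, vol. 12, 2011.

[11] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On linear programs with random costs," *Mathematical Programming*, vol. 35, 1986.

[12] L. Tian and J. O. Royset, "Failure of uniform laws of large numbers for subdifferentials and beyond," arXiv:2511.16568, 2025.

[13] F. Areces, J. Duchi, and M. Sommers, "Finding a stationary point of a stochastic convex problem," arXiv:2607.06883, 2026.
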